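# UNIFORM CONSISTENCY OF KERNEL CONDITIONAL QUANTILES FOR GAUSSIAN REGRESSORS: THE ROLE OF VOLUME RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel conditional quantile estimator for a left-truncated response. The regressor is a centred Gaussian vector in a separable Banach space, with small-ball probability satisfying $-\log\phi(h)\asymp h^{-\nu}$. We consider compact sets on which the small-ball probability factorizes uniformly with a positive factor, and bandwidths for which $m=n\phi(h)$ satisfies $m/\log n\to\infty$. Under standard continuity and truncation assumptions, the estimator is strongly uniformly consistent if
$$m\ge c\,V(m)^{\nu/(1+\nu)}\log n,$$
where $V(m)$ is the largest volume ratio of a subspace of dimension at most $m$. No entropy condition is imposed. If $V$ is attained up to a constant in every dimension, as in $L^q$ and $C[0,1]$, the condition is optimal: whenever it fails, there is a counterexample in an almost isometric norm. In any separable Banach space, $m/\log n\to\infty$ suffices for all equivalent norms and all such regressors if and only if the space has weak cotype 2.

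**Keywords:** functional variables, kernel estimator, small-ball probability, truncated data, volume ratio, weak cotype.

**Mathematics Subject Classification:** 62G05, 62G20, 60G15, 46B07.

## 1. INTRODUCTION

Let $Y$ be a real response, recorded only when it is at least as large as a truncation variable $T$, and let $X$ be a regressor in a separable Banach space $(\mathcal S,\|\cdot\|)$. A kernel estimator of a conditional quantile at $x$ uses the observations in the ball $B(x,h)$. If this ball has probability of order $\phi(h)$, it holds about $m=n\phi(h)$ of the $n$ observations. We ask how large $m$ must be for consistency to hold uniformly over a compact set $\Xi$.

Extending [7], Helal and Ould Saïd [9] state uniform consistency, with a rate, in an arbitrary normed space. Their main assumptions are $m/\log n\to\infty$ and a factorization of the probability of $B(x,h)$ as $g(x)\phi(h)$, uniform on $\Xi$. Their example for the factorization is a Gaussian regressor for which $-\log\phi(h)$ grows like a power of $1/h$. No covering condition is listed among their assumptions, but the proof of their Lemma 8.2 supposes that $O(1/r)$ balls of radius $r$ cover $\Xi$. This leaves open what the factorization gives by itself.

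The usual treatment of larger sets is due to Ferraty, Laksaci, Tadj and Vieu [6]; see also [10] and, for a recent version, [16]. It requires $m$ to dominate the entropy of $\Xi$ at scale $(\log n)/n$. For the sets considered here, this entropy can be a power of $n$. Further estimators for truncated data are studied in [2, 5], and pointwise lower bounds for Hilbertian regressors are given in [15].

We show that, for these Gaussian regressors, the factorization makes $m\ge(\log n)^2$ sufficient in every norm. How much less suffices in all equivalent norms depends on the volume ratios of the subspaces of $\mathcal S$. In particular, the bandwidth condition of [9] suffices in all equivalent norms exactly when $\mathcal S$ has weak cotype 2. In any other space, the theorems of [9], as stated, fail after an arbitrarily small change of norm. Our results concern consistency, and no rate is claimed.

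The positive result bounds separately the observations that a moving ball can gain and those it can lose. For the gains we use a concavity argument in the spirit of McMullen's inequality for the Wills functional [17]; see also [20]. For the losses we use the Gaussian perturbation device of PAC-Bayesian margin bounds [12]. The counterexamples combine Pisier's regular ellipsoids [21] with restricted invertibility [4, 22].

Section 2 collects background and Section 3 defines the estimators. The results are stated in Section 4, their assumptions are discussed in Section 5, and classical spaces are treated in Section 6. Section 7 contains the proofs.

## 2. BACKGROUND

### 2.1. TRUNCATION

Let $F$ and $G$ be the distribution functions (d.f.) of $Y$ and $T$. Write $a_F,b_F$ and $a_G,b_G$ for the endpoints of their supports, and put $\alpha=\mathbb P(Y\ge T)$. The observed sample $(X_i,Y_i,T_i)_{i\le n}$ consists of the first $n$ terms with $Y\ge T$ in an i.i.d. sequence of copies of $(X,Y,T)$. When $T$ is independent of $(X,Y)$, an observed pair $(X_i,Y_i)$ has density $G(y)/\alpha$ with respect to the law of $(X,Y)$.

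The Lynden-Bell estimator of $G$ is
$$G_n(y)=\prod_{T_i>y}\Big(1-\frac1{nC_n(T_i)}\Big),\qquad C_n(y)=\frac1n\sum_{i\le n}\mathbf 1_{\{T_i\le y\le Y_i\}}.$$
Under (H1) below, $\sup|G_n-G|\to0$ a.s. [8, 23], and $G(Y_i)\ge G(a_F)>0$. Hence
$$\max_{i\le n}|G(Y_i)/G_n(Y_i)-1|\to0\quad\text{a.s.}\tag{2.1}$$

### 2.2. GAUSSIAN MEASURES

Let $X$ be centred Gaussian with law $\mu$, and put $\phi(h)=\mu(B(0,h))$. Balls are closed. Let $(\mathbb H,|\cdot|)$ be the Cameron–Martin space of $X$ and $\mathcal K$ its unit ball. We write $\mathcal N(A,t)$ for the number of balls of $\mathcal S$ of radius $t$ needed to cover $A$. We use three facts; see [1] for the first two.

**(G1)** If $\Psi\ge0$ is bounded, even and log-concave, then the Cameron–Martin formula and Anderson's inequality give
$$e^{-|x|^2/2}\,\mathbb E\Psi(X)\le\mathbb E\Psi(X-x)\le\mathbb E\Psi(X),$$
with $|x|=\infty$ off $\mathbb H$. Also, $\mathbb E\Psi(X)$ decreases when the covariance of $X$ increases.

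**(G2)** By Prékopa's theorem, integrating some variables of a log-concave function against a Gaussian measure gives a log-concave function. In particular, $\phi$ is log-concave.

**(G3)** For $\nu>0$ and $s=1/2+1/\nu$, we have $-\log\phi(h)\asymp h^{-\nu}$ as $h\to0$ if and only if $\log\mathcal N(\mathcal K,t)\asymp t^{-1/s}$ as $t\to0$ [11, 14].

### 2.3. VOLUME RATIOS

Let $E$ be a normed space of dimension $d$, with unit ball $B_E$. Let $J_E$ be the ellipsoid of maximal volume in $B_E$. Define
$$\operatorname{vr}(E)=\Big(\frac{\operatorname{vol}B_E}{\operatorname{vol}J_E}\Big)^{1/d},\qquad V(m)=\sup\{\operatorname{vr}(E):E\subset\mathcal S,\ 1\le\dim E\le m\}.$$
John's theorem gives $1\le V(m)\le\sqrt m$. Passing to an equivalent norm changes $V$ by a bounded factor. The function $V$ is bounded in spaces of cotype 2 [3]. It is bounded if and only if $\mathcal S$ has weak cotype 2 [18].

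## 3. DISTRIBUTION FUNCTION AND QUANTILE ESTIMATORS

Given a kernel $K$, a d.f. $H$ and bandwidths $h=h_K$ and $h_H$, the estimators of [9] are
$$F_n(y|x)=\frac{\sum_iG_n(Y_i)^{-1}K(\|x-X_i\|/h)\,H((y-Y_i)/h_H)}{\sum_iG_n(Y_i)^{-1}K(\|x-X_i\|/h)}$$
and
$$\zeta_{p,n}(x)=\inf\{y:F_n(y|x)\ge p\}.$$
The sums run over the indices with $G_n(Y_i)\ne0$, and $0/0=0$. The targets are the conditional d.f. $F(y|x)$ and its quantile $\zeta_p(x)$, for a fixed $p\in(0,1)$.

## 4. ASSUMPTIONS AND MAIN RESULTS

Throughout, $\mathcal S$ is an infinite-dimensional separable Banach space, $\nu>0$ is fixed, and $\theta=\nu/(1+\nu)$.

**(H1)** $T$ is independent of $(X,Y)$, the d.f. $F$ and $G$ are continuous, $a_G<a_F$ and $b_G\le b_F$.

**(H2)** $X$ is centred Gaussian with $-\log\phi(h)\asymp h^{-\nu}$ as $h\to0$, and $\Xi$ is a compact subset of $\mathbb H$.

**(H3)** $F(y|x)$ is jointly continuous, and $F(y|x)=p$ has a unique solution for each $x\in\Xi$.

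**(H4)** $K$ is continuous and positive on $[0,1]$ and vanishes elsewhere. Both bandwidths tend to zero, and $m=m_n=n\phi(h)$ satisfies $m_n/\log n\to\infty$.

**Theorem 4.1.** *Assume* (H1)–(H4) *and*
$$\liminf_{n\to\infty}\frac{m_n}{V(m_n)^{\theta}\log n}>0.\tag{4.1}$$
*Then, almost surely,*
$$\sup_{x\in\Xi}\sup_{y\in\mathbb R}|F_n(y|x)-F(y|x)|\to0\qquad\text{and}\qquad\sup_{x\in\Xi}|\zeta_{p,n}(x)-\zeta_p(x)|\to0.\tag{4.2}$$

To obtain a converse for every sequence $m_n$, we use the following condition.

**(R)** There is $\kappa>0$ such that, for every $N$, some $N$-dimensional subspace $E\subset\mathcal S$ has $\operatorname{vr}(E)\ge\kappa V(N)$.

**Theorem 4.2.** *Assume* (R). *Let $m_n/\log n\to\infty$ and $m_n/n\to0$, and suppose that* (4.1) *fails. For every $\varepsilon>0$ there are a norm within a factor $1+\varepsilon$ of $\|\cdot\|$, a pair $(X,\Xi)$ satisfying* (H2), *and a sequence $n_i\to\infty$ with the following property.*

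*Compute $\phi$ and the estimator in the new norm, with $n\phi(h)=m_n$. If* (H1) *and* (H4) *hold and $(Y,T)$ is independent of $X$, then for every $y$ in the support of $Y$,*
$$\inf_{x\in\Xi}|\zeta_{p,n_i}(x)-y|\to0\quad\text{in probability}.\tag{4.3}$$

In this example the true quantile is constant, while its estimates come close to every possible value of the response. Both limits in (4.2) therefore fail.

The next result does not need (R).

**Theorem 4.3.** *The following are equivalent.*

(i) *In every equivalent norm on $\mathcal S$, Assumptions* (H1)–(H4) *imply* (4.2).

(ii) *$\mathcal S$ has weak cotype 2.*

*If* (ii) *fails, the conclusion of Theorem 4.2 holds for some sequence with $m_n/\log n\to\infty$ and $m_n/n\to0$.*

## 5. DISCUSSION OF THE ASSUMPTIONS

**Remark 5.1.** The sets in (H2) are exactly the compact subsets of $\mathcal S$ on which $\mu(B(x,h))/\phi(h)$ converges uniformly to a positive function.

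To see this, let $\bar f\in\mathbb H$ represent the restriction of $f\in\mathcal S^*$ to $\mathbb H$. On $B(x,h)$ we have $1\le e^{f(\cdot)-f(x)+h\|f\|}$. The Cameron–Martin formula and (G1) then give
$$e^{-|x|^2/2}\le\frac{\mu(B(x,h))}{\phi(h)}\le\exp\big(-f(x)+|\bar f|^2/2+h\|f\|\big).$$
Optimizing over $f$ gives the classical limit $e^{-|x|^2/2}$. The convergence is uniform on compact subsets of $\mathbb H$, since such a set is approximated by finitely many $\bar f$.

Conversely, a positive limit forces $\Xi\subset\mathbb H$. By (G2), spheres centred in $\mathbb H$ are null sets, so the ratio is continuous on $\Xi$. Uniform convergence then makes $|x|$ continuous on $\Xi$ for the topology of $\mathcal S$. A sequence of $\Xi$ converging in $\mathcal S$ thus converges weakly in $\mathbb H$ with convergence of the norms, hence strongly.

Under (H1) and (H3), truncation only multiplies the limit by the positive continuous function $\mathbb E[G(Y)|X=x]/\alpha$.

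**Remark 5.2.** The counterexamples can be chosen to satisfy (A1)–(A4) of [9]. Take $Y$ uniform on $[1,3]$, $T$ uniform on $[0,2]$ and $h_H=h$. Take kernels as in [9], normalized by $K(1)=1$, which does not change the estimator. By Lemma 7.1, $\phi(uh)/\phi(h)\to0$ for $u<1$. Hence the quantity $a_1$ of [9] tends to 1, and Remark 5.1 gives (A1). The other assumptions are immediate, since $h\ge c(\log n)^{-1/\nu}$. The examples do not contradict those theorems once the covering condition used in their proof is added.

## 6. APPLICATIONS

The bound $V(m)\le\sqrt m$ gives a condition valid in all spaces.

**Corollary 6.1.** *Under* (H1)–(H4), *conclusion* (4.2) *holds if $m_n\ge c(\log n)^{2(1+\nu)/(2+\nu)}$ for some $c>0$. In particular, $m_n\ge(\log n)^2$ suffices for every $\nu$.*

For $1\le q\le2$, the space $L^q[0,1]$ has cotype 2, so $V\asymp1$. For $2<q<\infty$ we have $V(m)\asymp m^{1/2-1/q}$: the upper bound follows from Lewis's bound on the distance to Euclidean space [13], and $\ell_q^N$ attains it. In $C[0,1]$, the subspaces $\ell_\infty^N$ give $V(m)\asymp\sqrt m$. Condition (R) holds in all these cases.

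**Corollary 6.2.** *Let $m_n/\log n\to\infty$ and $m_n/n\to0$. Conclusion* (4.2) *holds for all equivalent norms and all models satisfying* (H1)–(H4) *with $n\phi(h)=m_n$ if and only if $\liminf m_n/(\log n)^a>0$, where $a$ is as follows.*

| Space | Exponent $a$ |
|---|---|
| $L^q[0,1]$, $1\le q\le2$ | $1$ |
| $L^q[0,1]$, $2<q<\infty$ | $(1+\nu)/(1+\nu/2+\nu/q)$ |
| $C[0,1]$ | $(1+\nu)/(1+\nu/2)$ |

Sufficiency applies in particular to the usual norms. Necessity allows a small change of norm, and we do not assert it for the usual ones.

## 7. AUXILIARY RESULTS AND PROOFS

The letters $c,C$ denote positive constants that may change from line to line. Put
$$s=\tfrac12+\tfrac1\nu,\qquad\rho=h^{1+\nu},\qquad B_x=B(x,h),$$
and note that $s+1/2=1/\theta$. We use the standard volume bound that an ellipsoid with semi-axes $a_j$ in a Hilbert space is covered by at most
$$\prod_{a_j>t}(3a_j/t)\tag{7.1}$$
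balls of radius $2t$.

### 7.1. PRELIMINARY LEMMAS

**Lemma 7.1.** *Let $\psi:(0,\infty)\to(0,1]$ be nondecreasing and log-concave. Suppose that $-\log\psi(t)\le C_0t^{-\nu}$ for $t\le1$ and that $-\log\psi(h)\ge c_0h^{-\nu}$. For small $h$,*
$$\psi(h+t)\le e^{Ct/\rho}\psi(h)\quad(t\ge0),\qquad e^{-Ct/\rho}\le\frac{\psi(h-t)}{\psi(h)}\le e^{-ct/\rho}\quad(0\le t\le h/2).$$
*The constants and the range of $h$ depend only on $c_0,C_0,\nu$.*

*Proof of Lemma 7.1.* On $[h/2,\infty)$, the slope of $\log\psi$ is at most that of its chord over $[h/4,h/2]$, hence at most $C/\rho$. On $(0,h]$, it is at least that of the chord over $[h,(2C_0/c_0)^{1/\nu}h]$, hence at least $c/\rho$. □

**Lemma 7.2.** *Let $\mathbb H_0$ be a Hilbert space compactly embedded in $\mathcal S$. Suppose that its unit ball is covered by $e^\beta$ balls of radius $t$.*

(a) *Let $f_1,\dots,f_d\in\mathcal S^*$ have norm at most 1, and let $\Delta^2$ be the Gram determinant of their restrictions to $\mathbb H_0$. Then $\Delta\le e^\beta(2tV(d))^d$.*

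(b) *There are orthonormal vectors $e_j$ and numbers $r_1\ge r_2\ge\cdots$ such that $\|x\|\le r_j|x|$ for $x\perp e_1,\dots,e_{j-1}$, and $r_1\cdots r_d\le e^\beta(2tV(d))^d$.*

*Proof of Lemma 7.2.* (a) We may assume $\Delta>0$. Let $E\subset\mathbb H_0$ be spanned by the vectors representing the $f_j$, and let $\omega_d$ be the volume of its Euclidean unit ball. The map $(f_j):E\to\mathbb R^d$ has Jacobian $\Delta$. By Hadamard's inequality, the image of $J_E$ has volume at most $\omega_d$. Therefore $\operatorname{vol}B_E\le V(d)^d\omega_d/\Delta$. The Euclidean unit ball of $E$ is covered by $e^\beta$ translates of $2tB_E$. Comparing volumes proves (a).

(b) Let $e_j$ maximize $\|\cdot\|$ among unit vectors orthogonal to $e_1,\dots,e_{j-1}$. Put $r_j=\|e_j\|$, and let $f_j$ be a norming functional of $e_j$. Among these unit vectors, $f_j$ is maximal at $e_j$, so $f_j(e_l)=0$ for $l>j$. The matrix $(f_j(e_l))_{j,l\le d}$ is triangular, and $r_1\cdots r_d\le\Delta$. □

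### 7.2. THE POSITIVE RESULT

The assumptions of Theorem 4.1 are in force in this subsection. Since $m\ge1$ for large $n$, we have $h^{-\nu}\le C\log n=o(m)$.

**Lemma 7.3.** *Fix $\eta\in(0,1)$. For large $n$ there is an ellipsoid*
$$\mathcal D\subset\eta\mathcal K\cap B(0,\eta\rho\sqrt m)$$
*such that $e^{\eta m}$ translates of $\mathcal D/2$ cover $\Xi$.*

*Proof of Lemma 7.3.* Put $N=\lfloor\eta m/10\rfloor$. By (G3), Lemma 7.2 applies to $\mathbb H$ with $\beta=N$ and $t=CN^{-s}$. Let $r=2e\,tV(N)$. Part (b) gives $r_N\le r$ and $\prod_{r_j>r}(r_j/r)\le e^N$.

Let $\mathcal E$ be the image of $\mathcal K$ under the operator that multiplies $e_j$ by $(r/r_j)^2$ when $r_j>r$, and is the identity on the orthogonal complement of these vectors. Grouping the indices according to $2^lr<r_j\le2^{l+1}r$, we get
$$\sup_{x\in\mathcal E}\|x\|\le r+\sum_{l\ge0}2^{l+1}r\,4^{-l}=5r.$$
By (7.1), $(3e^2)^N$ translates of $2\mathcal E$ cover $\mathcal K$.

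Condition (4.1) gives $V(m)\le C(mh^\nu)^{1/\theta}=Cm^{s+1/2}\rho$. Hence $r\le C_\eta\rho\sqrt m$. Take $\mathcal D=4\tau\mathcal E$, where $\tau>0$ is independent of $n$ and small enough for the stated inclusion. By compactness, a fixed number of translates of $\tau\mathcal K$ cover $\Xi$. The covering bound follows. □

The next lemma is the main step. Its cells may have diameter much larger than $\rho$, so bracketing between concentric balls is not available.

**Lemma 7.4.** *Let $n'=\lceil2n/\alpha\rceil$, and let $\#A$ count the points in $A$ of an i.i.d. sample of size $n'$ from $\mu$. For small fixed $\epsilon>0$ and large $n$, there is a deterministic map $\pi:\Xi\to\Xi$ with at most $e^{\epsilon^3m}$ values such that $\|x-\pi x\|\le\epsilon h$ and*
$$\mathbb P\Big(\sup_{x\in\Xi}\#(B_x\triangle B_{\pi x})>C\epsilon m\Big)\le e^{-\epsilon^3m}.$$
*The constant $C$ does not depend on $\epsilon$.*

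*Proof of Lemma 7.4.* **Step 1: a smoothed ball.** Put
$$U(x)=\frac{(\|x\|-h)_+}{\epsilon^2\rho},\qquad\Psi=e^{-U}.$$
Let $\ell_x$ be a measurable choice of subgradient of $U$ at $x$. Then
$$\|\ell_x\|\le(\epsilon^2\rho)^{-1},\qquad\Psi(x-u)\le\Psi(x)e^{\ell_x(u)}.\tag{7.2}$$
By Lemma 7.1,
$$\mathbb E(\Psi\mathbf 1_{B_0^c})(X)=\int_0^\infty e^{-t}\big[\phi(h+\epsilon^2\rho t)-\phi(h)\big]dt\le C\epsilon^2\phi(h).\tag{7.3}$$
For $g\ge0$ and $x\in\mathbb H$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb E(\Psi g)(X-x)\le e^{|x|^2/2}\big[\mathbb E\Psi(X-2x)\;\mathbb E(\Psi g^2)(X)\big]^{1/2}.$$
By (G1), uniformly over the convex hull of $\Xi$,
$$\mathbb E(\Psi g)(X-x)\le C\big[\phi(h)\,\mathbb E(\Psi g^2)(X)\big]^{1/2}.\tag{7.4}$$
In particular,
$$0\le\mathbb E\Psi(X-x)-\mu(B_x)\le C\epsilon\phi(h).\tag{7.5}$$

**Step 2: the cells.** Take $\mathcal D$ from Lemma 7.3 with $\eta=\epsilon^6$. For every $x$,
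$$\sup_{u\in\mathcal D}\ell_x(u)\le\epsilon^4\sqrt m.\tag{7.6}$$
Define a Hilbertian seminorm by $[u]^2=\mathbb E[\Psi(X)\ell_X(u)^2]/\mathbb E\Psi(X)$. By (7.6), the squared semi-axes of $\mathcal D$ in this seminorm have sum at most $\epsilon^8m$. By (7.1), $\mathcal D$ splits into at most $e^{C\epsilon^6m}$ sets of $[\cdot]$-diameter at most $\epsilon$. Moreover, $\log\mathcal N(\Xi,\epsilon h/2)=o(m)$ by (G3), because $1/s<\nu$.

Intersecting these covers partitions $\Xi$ into at most $e^{\epsilon^3m}$ cells. Every difference $u$ of two points in one cell satisfies
$$u\in\mathcal D,\qquad[u]\le\epsilon,\qquad\|u\|\le\epsilon h.$$
Let $\pi$ select one point in each cell. We fix a cell, with selected point $x_0$.

**Step 3: no ball holds too many points.** Let $q=\lceil\epsilon m\rceil$. For independent copies $X^1,\dots,X^q$ of $X$, put
$$I(t)=\mathbb E\sup_{u\in t\mathcal D}\prod_{j\le q}\Psi(X^j-x_0-u),\qquad t\ge0.$$
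The integrand is jointly log-concave in $(t,X^1,\dots,X^q)$. So $\log I$ is concave by (G2).

Let $\widetilde{\mathbb E}$ denote expectation after weighting the law of each $X^j$ by $\Psi(\cdot-x_0)$ and normalizing. Write $\ell^j=\ell_{X^j-x_0}$. By (7.2),
$$\log\frac{I(1)}{I(0)}\le\lim_{t\downarrow0}\frac1t\log\frac{I(t)}{I(0)}\le\widetilde{\mathbb E}\sup_{u\in\mathcal D}\sum_{j\le q}\ell^j(u).\tag{7.7}$$
Apply the same argument to the concave function $t\mapsto\log\mathbb E\Psi(X-x_0-tu)$. With (G1), it gives, for $|u|\le1$,
$$\widetilde{\mathbb E}\ell^1(u)\ge\log\frac{\mathbb E\Psi(X-x_0-u)}{\mathbb E\Psi(X-x_0)}\ge-\frac{(|x_0|+1)^2}2.$$
Thus $\widetilde{\mathbb E}\ell^1$ has norm at most $C$ on $\mathbb H$.

The supremum in (7.7) is a Hilbert norm of a sum of i.i.d. vectors. Separating the mean and using (7.6), we bound its expectation by $Cq\epsilon^6+\epsilon^4\sqrt{qm}\le C\epsilon^4m$.

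Put $\lambda=n'\mathbb E\Psi(X-x_0)\le Cm$ and $M=\lceil\lambda\rceil+2q$. If a ball centred in $x_0+\mathcal D$ holds $M$ points, then at least $\binom Mq$ subsets of size $q$ lie in such a ball. By Markov's inequality, this has probability at most
$$\binom{n'}q\binom Mq^{-1}I(1)\le\Big(\frac\lambda{\lambda+q}\Big)^qe^{C\epsilon^4m}\le e^{-c\epsilon^2m}.$$
Combine this with (7.5) and a Chernoff bound for $\#B_{x_0}$. With probability at least $1-2e^{-c\epsilon^2m}$,
$$\#B_x-\#B_{x_0}\le C\epsilon m\quad\text{for all $x$ in the cell}.\tag{7.8}$$

**Step 4: no ball loses too many points.** Put $\sigma^2=1/(\epsilon m)$. Let $w$ be an independent centred Gaussian vector with Cameron–Martin ball $\sigma\mathcal D$. It exists in $\mathcal S$ because $\mathcal D\subset\mathcal K$. By (G1), Lemma 7.1 and $h^{-\nu}=o(m)$,
$$\mathbb P(X-w\in B_0)\ge\phi\big(h/\sqrt{1+\sigma^2}\big)=(1-o(1))\phi(h).$$
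Given $X$, the variable $\ell_X(w)$ is centred Gaussian with variance at most 1, by (7.6). Hence (7.2) and (7.3) give
$$\mathbb P(X-w\in B_0,\ X\notin B_0)\le\mathbb E\big[(\Psi\mathbf 1_{B_0^c})(X)\,e^{\ell_X(w)}\big]\le C\epsilon^2\phi(h).$$
Together these bounds show that $\mathbb E_w\mu(B_0\setminus B_w)\le C\epsilon^2\phi(h)$. By (7.4) and Jensen's inequality,
$$\mathbb E_w\,\mu(B_x\setminus B_{x+w})\le C\epsilon\phi(h),\qquad x\in\Xi.\tag{7.9}$$

Next let $x=x_0+u$ lie in the cell. Integrate the derivative of $\Psi$ along the segment from $x_0$ to $x$, and apply (7.4) with $g(y)=|\ell_y(u)|$. This gives
$$\mathbb E|\Psi(X-x)-\Psi(X-x_0)|\le C[u]\phi(h).$$
With (7.5), we obtain
$$\mu(B_{x_0}\setminus B_x)\le C\epsilon\phi(h).\tag{7.10}$$

Define $S(z)=\#(B_{x_0}\setminus B_{x_0+z})$, and let $\bar S(z)$ be its mean. Since $S(z)$ is binomial, $\mathbb Ee^{S(z)-2\bar S(z)}\le1$. So, with probability at least $1-e^{-\epsilon m}$,
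$$\mathbb E_w\,e^{S(w)-2\bar S(w)}\le e^{\epsilon m}.$$
For $u\in\mathcal D$, the law of $u+w$ has relative entropy at most $\epsilon m/2$ with respect to that of $w$. On the preceding event, the variational inequality for entropy gives, simultaneously for all $x_0+u$ in the cell,
$$\mathbb E_wS(u+w)\le2\,\mathbb E_w\bar S(u+w)+\tfrac32\epsilon m\le C\epsilon m.$$
The last bound uses (7.9) and (7.10).

By convexity of the norm, $S(u)\le S(u+w)+S(u-w)$. As $w$ is symmetric, $S(u)\le C\epsilon m$ throughout the cell. Finally,
$$\#(B_x\triangle B_{x_0})=\#B_x-\#B_{x_0}+2S(u).$$
Use (7.8) and a union bound over the cells. □

*Proof of Theorem 4.1.* Almost surely, for large $n$, the observed sample is contained in the first $n'$ terms of the untruncated sequence. Since $m/\log n\to\infty$, the Borel–Cantelli lemma shows that the bound of Lemma 7.4 eventually holds for the observed regressors.

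Fix $y$. Let $\chi_i$ be either $H((y-Y_i)/h_H)/G(Y_i)$ or $1/G(Y_i)$; both are bounded. Let $\omega$ be the modulus of continuity of $K$ on $[0,1]$. With $\#$ now counting observed points,
$$\begin{aligned}&\Big|\sum_iK(\|x-X_i\|/h)\chi_i-K(1)\sum_i\mathbf 1_{B_{\pi x}}(X_i)\chi_i\Big|\\&\qquad\le C\Big[\#(B_x\triangle B_{\pi x})+\#B(\pi x,(1-\epsilon)h)+\omega(2\epsilon)\,\#B_{\pi x}\Big].\end{aligned}$$
The last two counts have means $o(m)$ and $O(m)$, by (G1) and Lemma 7.1. These counts and the second sum depend on $x$ only through $\pi x$. By Bernstein's inequality, each deviates from its mean by more than $\epsilon m$ with probability at most $2e^{-c\epsilon^2m}$. This remains summable after a union bound over the values of $\pi$.

For the two choices of $\chi_i$, the means of $\sum_i\mathbf 1_{B_{\pi x}}(X_i)\chi_i$ are
$$\frac n\alpha\mu(B_{\pi x})\big(F(y|x)+o(1)\big)\qquad\text{and}\qquad\frac n\alpha\mu(B_{\pi x})\ge cm,$$
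uniformly on $\Xi$, by (H3) and (G1). Take the ratio, use (2.1), and let $\epsilon\downarrow0$ along a sequence. We get $\sup_\Xi|F_n(y|x)-F(y|x)|\to0$ a.s.

The d.f. $F(\cdot|x)$, $x\in\Xi$, form a tight equicontinuous family. Monotonicity therefore makes the convergence uniform in $y$. By (H3) and compactness, $\inf_\Xi|F(\zeta_p(x)\pm t|x)-p|>0$ for each $t>0$. The convergence of the quantiles follows. □

### 7.3. THE COUNTEREXAMPLES

Fix $b<2$ so close to 2 that $bs>1$ and $1-b/2<\theta/(2\nu)$. We use two published results.

*Regular ellipsoids* [21, Chapter 7]. Every $N$-dimensional normed space $E$ contains an ellipsoid $\mathcal M$ with the following property. For $t\ge1$, at most $\exp(C_bNt^{-b})$ translates are needed to cover $\mathcal M$ by $tB_E$, or $B_E$ by $t\mathcal M$, or the polar body $B_E^\circ$ by $t\mathcal M^\circ$. For $t<1$, the bound $\exp(CN\log(2/t))$ follows by volume comparison.

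*Restricted invertibility* [22]. For a nonzero linear map $A$ from $\mathbb R^N$ to a Euclidean space, there is a set of at least $\lfloor\|A\|_{HS}^2/(4\|A\|^2)\rfloor$ coordinates such that $|Aa|\ge\|A\|_{HS}|a|/(2\sqrt N)$ for all $a$ supported on it.

**Lemma 7.5.** *Let $E\subset\mathcal S$ have large dimension $N$ and $\operatorname{vr}(E)\ge\kappa V$, where $V=V(N)$. There are at least $cN$ vectors $z_j\in E$ and functionals $f_j\in\mathcal S^*$ of norm at most 1 such that*
$$f_j(z_l)=c_1V\mathbf 1_{\{j=l\}},\qquad\Big\{\sum a_jz_j:|a|\le1\Big\}\subset\mathcal M,\qquad\mathbb E\Big\|\sum\xi_jz_j\Big\|\le C\sqrt N\,V^{1-b/2}.$$
*Here the $\xi_j$ are independent standard normal variables, and the constants depend only on $b$ and $\kappa$.*

*Proof of Lemma 7.5.* Give $E$ the Euclidean structure with unit ball $\mathcal M$. Apply the Cauchy–Binet formula to John's decomposition of the identity. It provides $N$ functionals of norm 1 whose determinant, in coordinates where $J_E$ is the unit ball, is at least $(N!/N^N)^{1/2}$ in absolute value. Extend them to $\mathcal S$ with the same norm.

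Since $\operatorname{vol}\mathcal M\ge c^N\operatorname{vol}B_E$, the singular values of $\Phi=(f_j):E\to\mathbb R^N$ satisfy $\prod\sigma_j\ge(cV)^N$. Expand $\det(\mathrm{Id}+\Phi\Phi^*/V^2)$ in principal minors and apply Lemma 7.2(a) with $t=1$ and $\beta=CN$. This gives $\prod(1+\sigma_j^2/V^2)\le C^N$. Consequently
$$\prod_{j\le N}\Big(\frac{\sigma_j}V+\frac V{\sigma_j}\Big)\le C^N,$$
and at least half of the $\sigma_j$ lie in $[cV,CV]$.

By Lemma 7.2(b), $\|x\|\le CV|x|$ on a subspace of codimension at most $N/4$. There is thus a subspace $E'$ of dimension at least $N/4$ on which
$$cV|x|\le|\Phi x|\le CV|x|,\qquad\|x\|\le CV|x|.$$
Apply restricted invertibility to the adjoint of $\Phi|_{E'}$. For a set of at least $cN$ indices, the map $x\mapsto(f_j(x))$ on $E'$ has a right inverse of norm at most $1/(c_1V)$. Let the $z_j$ be the images of the basis vectors, multiplied by $c_1V$. The first two assertions follow.

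The Gaussian process $f\mapsto f(\sum\xi_jz_j)$ on $B_E^\circ$ has diameter at most $CV$. Its canonical distance is dominated by the norm with unit ball $\mathcal M^\circ$. Dudley's inequality bounds its expected supremum by $C\sqrt N\int_0^{CV}t^{-b/2}dt$, which proves the third assertion. □

**Lemma 7.6.** *Let $\|\cdot\|'$ be a norm within a factor 2 of $\|\cdot\|$, let $E_1\subset\mathcal S$ be finite-dimensional, and let $\delta\in(0,1)$. Every closed subspace of finite codimension contains subspaces of arbitrarily large dimension, with a Euclidean norm $|\cdot|_2$, on which*
$$|y|_2/2\le\|y\|\le|y|_2,\qquad\inf_{z\in E_1}\|y-z\|'\ge(1-\delta)\|y\|'.$$

*Proof of Lemma 7.6.* Dvoretzky's theorem gives the first property in arbitrarily high dimension. Take a finite $\delta/8$-net of $\{z\in E_1:\|z\|'\le4\}$. For $z$ in the net, the function $y\mapsto\|y+z\|'-\|y-z\|'$ is odd and 4-Lipschitz on the Euclidean sphere. By Milman's theorem on Lipschitz functions [19, Chapter 2], all these functions are bounded by $\delta/8$ on the sphere of a subspace of any prescribed dimension, provided the initial dimension is large enough.

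On that sphere, $2\|y\|'\le\|y+z\|'+\|y-z\|'$ shows that $\|y-z\|'\ge\|y\|'-\delta/4$ for all $z\in E_1$ with $\|z\|'\le4$. For larger $z$ the same bound follows from $\|y\|'\le2$. Since $\|y\|'\ge1/4$, the lemma follows. □

**Proposition 7.7.** *Let $m_n/\log n\to\infty$ and $m_n/n\to0$. Suppose that, along a subsequence, there are subspaces of dimension $N=N(n)$ and volume ratio at least $\kappa V(N)$, with $\kappa>0$ fixed, such that*
$$m_n=o(N),\qquad V(N)^{\theta/2}\log n\le N=o\big(V(N)^\theta\log n\big).\tag{7.11}$$
*Then the conclusion of Theorem 4.2 holds.*

The construction gives the small ball many more than $m$ independently movable faces. Almost every nearby observation is closest to a face of its own, so a small shift of the centre can expel most of any chosen group of observations.

*Proof of Proposition 7.7.* Condition (7.11) implies $V(N)\to\infty$ and, eventually, $m_n\le N\le(\log n)^2$.

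**Step 1: the inductive construction.** Start with $\|\cdot\|_0=\|\cdot\|$, $X^{(0)}=0$, $l_0=0$ and a large integer $n_0$. At stage $i$, we have a norm $\|\cdot\|_{i-1}$ within a factor 2 of $\|\cdot\|$, and a Gaussian vector $X^{(i-1)}$ in a subspace $E_0$ of finite dimension $d$. Put $\delta=1/n_{i-1}$.

An Auerbach basis of $E_0$ provides functionals $g_1,\dots,g_d\in\mathcal S^*$ of norm 1 such that $Q_0=\max_j|g_j|$ satisfies $\|x\|\le d\,Q_0(x)$ on $E_0$. We set $Q_0=0$ if $d=0$.

For $n$ in the subsequence, apply Lemma 7.5 and split the indices into $k\ge cN/(2d+1)$ groups of size $2d+1$, discarding any remainder. In each group choose a unit vector $a$ such that $\sum a_jf_j$ vanishes on $E_0$ and every $g_l$ vanishes at $\sum a_jz_j$. This is possible because there are only $2d$ linear constraints. Replace the group by the pair
$$(2d+1)^{-1/2}\sum a_jf_j,\qquad N^{-s}\sum a_jz_j,$$
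and call the new pairs $(f_j,z_j)_{j\le k}$. Then $\|f_j\|\le1$ and
$$f_j(z_l)=r\mathbf 1_{\{j=l\}},\qquad r=c_1(2d+1)^{-1/2}V(N)N^{-s}.$$

Put $Z=\sum_{j\le k}\xi_jz_j$, with new independent standard normal coefficients, and $t_n=(\log n)^{-1/\nu-1/4}$. Choose $n=n_i\ge2n_{i-1}$ so large that $N$ is at least twice its previous value and
$$\frac mk\le\frac1i,\qquad\frac{\sqrt m\,(\log n)^{-1/\theta}}{\delta r}\le\frac1{i^2},\qquad\mathbb E\|Z\|\le\min\Big\{\frac{\delta(\log n)^{-1/\nu}}i,\ n_{i-1}^{-3}\Big\},\tag{7.12}$$
$$\frac{d+1}\delta\le(\log n)^{1/8},\qquad\mathbb P\big(Q_0(X^{(i-1)})\le t_n\big)\ge e^{-\sqrt{\log n}},\qquad2^{l_{i-1}}\le\frac{\log n}i.\tag{7.13}$$
Here $d$ and $\delta$ are already fixed. The conditions in (7.12) follow from (7.11), the identity $s+1/2=1/\theta$ and the choice of $b$. The probability in (7.13) is at least a constant times $t_n^d$.

Choose $l_i>l_{i-1}$ with $\sum_{l>l_i}2^{-l/\nu}\le n^{-3}$. Let $Q_1(x)$ be the $\|\cdot\|_{i-1}$-distance from $x$ to $E_0+\operatorname{span}(z_j)$. By Lemma 7.6, the common kernel of all the $f_j$ and $g_j$ contains a subspace of dimension $2^{l_i}$ on which
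$$|y|_2/2\le\|y\|\le|y|_2,\qquad Q_1(y)\ge(1-\delta/2)\|y\|_{i-1}.\tag{7.14}$$
For $l_{i-1}<l\le l_i$, let $W_l$ be $2^{-ls}$ times a standard Gaussian vector in a $2^l$-dimensional subspace of it. All these vectors are independent of one another and of the earlier ones. Set
$$W=\sum_{l_{i-1}<l\le l_i}W_l,\qquad X^{(i)}=X^{(i-1)}+Z+W,$$
$$R(x)=Q_1(x)+\delta Q_0(x)+\delta\max_{j\le k}|f_j(x)|,\qquad\|x\|_i=\max\{(1-\delta)\|x\|_{i-1},\,R(x)\}.$$
For $u=\sum u_jz_j$, the construction gives
$$R(X^{(i)}-u)=Q_1(W)+\delta Q_0(X^{(i-1)})+\delta r\max_{j\le k}|\xi_j-u_j|.\tag{7.15}$$

**Step 2: the limit.** The ratio $\|x\|_i/\|x\|_{i-1}$ lies in $[1-\delta,1+4\delta]$. For $n_0$ large, all the norms are therefore within a factor $\min(2,1+\varepsilon)$ of $\|\cdot\|$. They converge to a norm $\|\cdot\|_*$, which is within a factor $1+C/n_i$ of $\|\cdot\|_i$.

Since $\mathbb E\|W_l\|\le2^{-l/\nu}$, the vectors $X^{(i)}$ converge to a centred Gaussian vector $X$, and
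$$\mathbb P\big(\|X-X^{(i)}\|>1/n_i\big)\le Cn_i^{-2}.\tag{7.16}$$
Let $\mathcal Z_i=\{\sum a_jz_j:|a|\le1\}$ be the Cameron–Martin ball of the vector $Z$ of stage $i$. It is finite-dimensional and lies in $\mathcal K$. Hence
$$\Xi=\bigcup_{i\ge1}i^{-1}\mathcal Z_i$$
is compact in $\mathbb H$.

To check the rest of (H2), give each summand $W_l$ the size $D'=2^l$ and each summand $Z$ the size $D'=N$. Every dyadic range contains at most two sizes. The Cameron–Martin ball $\mathcal K'$ of a summand satisfies
$$\log\mathcal N(\mathcal K',tD'^{-s})\le\begin{cases}CD't^{-b},&t\ge1,\\CD'\log(2/t),&t\le1.\end{cases}$$
Choose $\gamma>0$ with $b(s-\gamma)>1$. Given $D\ge1$, cover each $\mathcal K'$ at radius $D^{-s}\min(D'/D,D/D')^\gamma$. The radii sum to at most $CD^{-s}$, and the logarithms of the covering numbers sum to at most $CD$. As $\mathcal K$ lies in the closure of the sum of the $\mathcal K'$, we obtain $\log\mathcal N(\mathcal K,t)\le Ct^{-1/s}$.

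The reverse bound follows by volume comparison, since $\mathcal K$ contains the Cameron–Martin ball of every $W_l$. By (G3), (H2) holds.

From now on, $\phi$ and $B_x$ refer to $\|\cdot\|_*$. We use the notation of stage $i$, take $n=n_i$, and let $i\to\infty$. Since $n\phi(h)=m\le(\log n)^2$,
$$h\asymp(\log n)^{-1/\nu},\qquad\rho\asymp(\log n)^{-1/\theta}.$$

**Step 3: comparison of the ball with $\{R\le h\}$.** Put $\psi(t)=\mathbb P(R(X^{(i)})\le t)$, a log-concave function. By (G1), $\psi(t)\ge\mathbb P(\|X\|\le t/2)$.

Let $l$ be the largest integer with $16h2^{l/\nu}\le1$. Then $2^l\asymp\log n$, so $l_{i-1}<l\le l_i$ for large $i$. By (7.14) and (G1),
$$\psi(h)\le\mathbb P(\|W_l\|\le4h)\le\mathbb P\big(\chi^2_{2^l}\le2^l/4\big)\le e^{-ch^{-\nu}}.$$
Thus Lemma 7.1 applies to $\psi$, with constants independent of $i$. We claim that
$$n\psi(h)\le Cm.\tag{7.17}$$

Put $h'=h-\rho$ and condition on $R(X^{(i)})\le h'$. By the independence in (7.15), the conditional probability that $Q_0(X^{(i-1)})>2t_n$ is at most
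$$\frac{\psi(h'-\delta t_n)}{\psi(h')\,\mathbb P(Q_0(X^{(i-1)})\le t_n)}\le C\exp\big(\sqrt{\log n}-c(\log n)^{5/8}\big)\to0.$$
Outside this event, $\|X^{(i-1)}\|\le2dt_n=o(\delta h)$.

Given also $X^{(i-1)}$ and $W$, the $\xi_j$ are independent normal variables truncated to a symmetric interval. They can be coupled with untruncated ones having the same signs and larger moduli. By the contraction principle, the conditional mean of $\|Z\|$ is at most $\mathbb E\|Z\|=o(\delta h)$.

So $\|X^{(i-1)}\|+\|Z\|\le\delta h/8$ with conditional probability tending to 1. On this event, (7.14) gives
$$(1-\delta)\|X^{(i)}\|_{i-1}\le(1-\delta/2)h'+\delta h/4\le h',$$
and therefore $\|X^{(i)}\|_i\le h'$. Since $1/n=o(\rho)$, (7.16) yields
$$\phi(h)\ge(1-o(1))\psi(h')-Cn^{-2}.$$
Lemma 7.1 now proves (7.17).

**Step 4: a centre that selects the responses.** As $X$ is independent of $(Y,T)$, the observed regressors are i.i.d. with law $\mu$ and independent of the observed pairs $(Y_j,T_j)$. We realize each regressor together with its summands. For observation $j$, let $R_j=R(X_j^{(i)})$. Let $\iota_j$ and $\tau_j$ be the index and sign of the coefficient of largest modulus in its summand $Z$. By (7.15), $\iota_j$ is uniform on $\{1,\dots,k\}$ and independent of $R_j$.

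Fix $y$ in the support of $Y$, a number $\epsilon>0$, and a large constant $A$. Put $I=(y-\epsilon,y+\epsilon)$ and
$$\mathcal J=\{j\le n:Y_j\notin I,\ R_j\le h+(A+1)\rho\}.$$
Let $\mathcal J'$ consist of those $j\in\mathcal J$ whose index $\iota_j$ is shared with no other member of $\mathcal J$. By (7.17), Lemma 7.1 and (7.12),
$$\mathbb E|\mathcal J|\le C_Am,\qquad\mathbb E|\mathcal J\setminus\mathcal J'|\le C_Am^2/k=o(m).$$
Define
$$u=-\frac{A\rho}{\delta r}\sum_{j\in\mathcal J'}\tau_jz_{\iota_j}.$$
By (7.12), its coefficient vector has Euclidean norm $O_{\mathbb P}(i^{-2})$. Hence $u\in i^{-1}\mathcal Z_i\subset\Xi$ with probability tending to 1.

By (7.15), $R(X_j^{(i)}-u)\ge R_j-A\rho$ for all $j$, while
$$R(X_j^{(i)}-u)=R_j+A\rho\qquad\text{for }j\in\mathcal J'.$$
By (7.16), with probability tending to 1, every $X_j\in B_u$ satisfies $R(X_j^{(i)}-u)\le h+\rho$. Thus an observation in $B_u$ with $Y_j\notin I$ either belongs to $\mathcal J\setminus\mathcal J'$ or has $R_j\le h-(A-1)\rho$. By (7.17) and Lemma 7.1, the number of such observations is at most
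$$\big(Ce^{-cA}+o_{\mathbb P}(1)\big)m,$$
where $c$ and $C$ do not depend on $A$.

Now condition on all responses and on the regressors with $Y_j\notin I$, including their summands. This fixes $u$. When $u\in\Xi\subset\mathcal K$, each remaining regressor lies in $B_u$ independently, with probability at least $e^{-1/2}\phi(h)$. An observed response falls in $I$ with a fixed positive probability. So, with probability tending to 1, $B_u$ contains at least $c_Im$ observations with $Y_j\in I$, where $c_I>0$ does not depend on $A$.

By (H4) and (2.1), the weights of the observations in $B_u$ lie between two positive constants. For $A$ large, the responses outside $I$ therefore carry less than $\min(p,1-p)/2$ of the total weight. Since $h_H\to0$,
$$F_n(y-2\epsilon|u)<p<F_n(y+2\epsilon|u)$$
with probability tending to 1. This proves (4.3). □

*Proof of Theorem 4.2.* Along a subsequence, $\epsilon_n=m_n/(V(m_n)^\theta\log n)\to0$, and hence $V(m_n)\to\infty$. Let $N$ be the least integer satisfying both
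$$N\ge m_n/\sqrt{\epsilon_n}\qquad\text{and}\qquad N\ge V(N)^{\theta/2}\log n.$$
It exists because $V(N)\le\sqrt N$. One of the two inequalities fails for $N-1$, so
$$\frac N{V(N)^\theta\log n}\le2\max\big\{\sqrt{\epsilon_n},\,V(N)^{-\theta/2}\big\}\to0.$$
Thus (7.11) holds. Condition (R) supplies the subspaces, and Proposition 7.7 applies. □

*Proof of Theorem 4.3.* If $\mathcal S$ has weak cotype 2, then $V$ is bounded in every equivalent norm. Hence (H4) implies (4.1), and Theorem 4.1 gives (i).

Otherwise $V$ is unbounded. Subspaces that nearly attain its values give infinitely many dimensions $N$ for which some $N$-dimensional subspace has volume ratio at least $V(N)/2$. Along a sparse sequence of these dimensions, put
$$n=\big\lfloor\exp\big(NV(N)^{-\theta/2}\big)\big\rfloor,\qquad m_n=V(N)^{\theta/4}\log n.$$
For all other $n$, put $m_n=(\log n)^2$. Then $m_n/\log n\to\infty$, $m_n/n\to0$, and (7.11) holds along the subsequence. Proposition 7.7, with $(Y,T)$ as in Remark 5.2, shows that (i) fails. □
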